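# EXPONENTIALLY MANY LOCAL MINIMA IN BODY SCHEMA LEARNING FOR LONG REGULAR CHAINS WITH WIDE JOINT RANGES

Claude

*Autonomous unpublished manuscript*

We study the mean squared error that a robot minimizes when it learns its links and joint axes from end-effector positions, with independent and uniformly distributed joint angles. We consider regular chains: those whose links are bounded, whose joint ranges are bounded below, and whose axes are never nearly parallel or nearly concurrent over a long stretch. Suppose that, at bounded intervals, some joint has a range exceeding half a turn by a fixed margin. We prove that every such chain with a large number $n$ of joints has $2^{\Omega(n)}$ local minima with pairwise different errors, each explaining only a fraction $O(1/n)$ of the variance of the motion. The order of the exponent is optimal. For joints that turn fully, we also show that planar chains have no spurious local minima, and that a two-joint arm tracked off its last axis has one exactly when the angle between its axis lines exceeds $30^\circ$.

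## 1. Introduction

A robot that watches its hand while moving can try to infer its own geometry. Hersch, Sauser and Billard [5] turned this idea into an online algorithm, which adjusts every link and rotation axis along the gradient of the observed position error. They state a convergence theorem for one joint. For several joints they rely on simulations, in which fewer than 1% of the runs with up to seven joints fail, and on the successful learning of a simulated humanoid. They also observe that bodies differ in how easily they are learned, and ask whether the succession of the axes is responsible.

We ask how far the convergence theorem can be extended. Its proof treats the small-step limit of the algorithm and aims to exclude spurious local minima of the mean error. For planar chains with fully turning joints, we show that this can be done at every length. For a large class of spatial chains it cannot. Under the regularity and range conditions of Section 4.3, *every* sufficiently long chain has exponentially many stable body schemas that predict the hand position hardly better than a constant does. The data are exact, and the model can represent the true chain.

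Section 2 reviews earlier work. Section 3 defines the error and eliminates the links from it. Section 4 gives the results in order of increasing number of joints. Sections 5 and 6 discuss their scope, and the appendices contain the proofs of the theorems.

## 2. Related work

Kinematic calibration is a classical subject, surveyed by Hollerbach and Wampler [6]. Axes can be identified by moving one joint at a time, as in the recent work of Chen and Tan [4]. Martinez-Cantin, Lopes and Montesano [9] improve experimentally on gradient learning by using recursive least squares and actively chosen postures. The closest theoretical statement to ours is Theorem 1 of [5]. We know of no published lower bound, growing with the number of joints, on the number of local minima of this error.

Exponentially many local minima are known for single neurons [2] and for parametrized quantum circuits [8, 12]. You and Wu [12] also give a nearly matching upper bound. Those works construct the training data or the target for the purpose. Here the sampling is the ordinary one, and the lower bound holds for every target satisfying geometric conditions.

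Two of our tools are borrowed. The first is the quaternion treatment of linear functions of a rotation [7]. The second is the averaged operator comparing an ideal sequence of rotations with an imperfect one. This operator, and its dominance by a single mode, are familiar from randomized benchmarking [11]. The version we prove holds for arbitrarily wrong axes.

## 3. The body schema and its error

### 3.1. *Kinematic chains*

A body schema consists of unit axes $a_1,\dots,a_n$ and links $l_1,\dots,l_{n+1}\in\mathbb R^3$. Let $R_j$ be the rotation by $\theta_j$ about $a_j$. The predicted end-effector position is

$$f(\theta)=l_1+R_1\big(l_2+R_2(\cdots+R_n l_{n+1})\big).\tag{1}$$

The terminal link is learned, as in the humanoid experiments of [5]. A star marks quantities belonging to the true chain. Except in Section 4.1, the angles $\theta_j$ are independent and uniform on $[-\Theta_j,\Theta_j]$, with $0<\Theta_j\le\pi$. The error is

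$$L(l,a)=\mathbb E\,|f(\theta)-f^*(\theta)|^2 .$$

A local minimum is *spurious* if its value is positive. Minima need not be isolated, because a joint can slide along its axis without changing $f$. We therefore count their distinct values.

### 3.2. *Learning dynamics*

The algorithm of [5] takes a gradient step on one sample and renormalizes the axes. Its averaged dynamics is the gradient flow of $L/2$ on $\mathbb R^{3(n+1)}\times(S^2)^n$.

Every local minimum traps this flow, by the standard argument for analytic functions [1]. Near a minimum of value $L_0$, the Łojasiewicz inequality gives $|\nabla L|\ge c\,(L-L_0)^\gamma$ for some $c>0$ and $\gamma<1$. This bounds the length of a trajectory by a multiple of the initial value of $(L-L_0)^{1-\gamma}$. Hence all sufficiently close initial schemas converge to schemas of error $L_0$.

### 3.3. *Eliminating the links*

Put $\kappa_j=\sin\Theta_j/\Theta_j$ and

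$$M_j=\mathbb E R_j=\kappa_jI+(1-\kappa_j)a_ja_j^T,\qquad \Delta_j=R_j-M_j .$$

Define $m_{n+1}=l_{n+1}$ and $m_j=l_j+M_jm_{j+1}$. Let $u_j$ be the component of $m_{j+1}$ orthogonal to $a_j$. The *weight* of joint $j$ is $w_j=(1-\kappa_j^2)|u_j^*|^2$, and $W=\sum_jw_j$. For a $3\times3$ matrix $C$, let

$$T_j(C)=\mathbb E[R_j^TCR_j^*],\qquad b_j(C)=\frac{\mathbb E[\Delta_j^TC\Delta_j^*]\,u_j^*}{1-\kappa_j^2},\qquad e_j(C)=(1-\kappa_j^2)|b_j(C)|^2 .$$

Finally, set $C_0=I$, $C_j=T_j(C_{j-1})$ and

$$F(a)=\sum_{j=1}^n e_j(C_{j-1}).\tag{2}$$

**Lemma 1.** *The variance of $f^*$ is $W$, and $\min_lL(l,a)=W-F(a)$. A pair $(l,a)$ is a local minimum of $L$ if and only if $l$ is optimal for $a$ and $a$ is a local maximum of $F$.*

*Proof.* Telescoping gives $f=m_1+\sum_jR_1\cdots R_{j-1}\Delta_ju_j$. The $j$th summand depends only on $\theta_1,\dots,\theta_j$ and has mean zero in $\theta_j$. Summands with different indices are therefore orthogonal, whether they come from $f$ or from $f^*$. Moreover, $\mathbb E\Delta_j^T\Delta_j=(1-\kappa_j^2)(I-a_ja_j^T)$. This gives the variance, and also

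$$L=|m_1-m_1^*|^2+\sum_j(1-\kappa_j^2)\,|u_j-b_j(C_{j-1})|^2+W-F(a).$$

The change of variables $(l,a)\mapsto(m,a)$ is a homeomorphism, and $b_j\perp a_j$. So the squares can all be made zero, and by convexity in $m$ they vanish at any local minimum. They can be kept at zero as $a$ varies continuously, by holding the numbers $a_j\cdot m_{j+1}$ fixed. The equivalence follows. ∎

Thus $F$ is the explained variance. We will use three further facts.

- By Cauchy–Schwarz, $e_j(C)\le w_j\|C\|_{\rm op}^2$.
- If $Q$ is a rotation and $a_j=Qa_j^*$, then $T_j(Q)=Q$ and $e_j(Q)=w_j$.
- Replacing $(a_j,C)$ by $(Qa_j,QC)$ preserves $e_j(C)$ and multiplies $T_j(C)$ on the left by $Q$. We call this *equivariance*.

## 4. Convergence

### 4.1. *Single joint case*

In the single-joint setting of [5], the terminal vector $v=l_2$ is known and only $l_1$ and $a=a_1$ are learned. Theorem 1 of [5] asserts convergence for symmetric angle densities with $\operatorname{var}\cos\theta\le2\operatorname{var}\sin\theta$. For the averaged dynamics, this needs a further restriction.

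**Proposition 1.** *Let $\theta$ have any symmetric density. If the unit vector $v\ne a^*$ is close enough to $a^*$, the error has a spurious local minimum.*

*Proof.* By the Rodrigues formula, minimizing over $l_1$ leaves

$$\operatorname{var}(\sin\theta)\,|(a-a^*)\times v|^2+\operatorname{var}(\cos\theta)\,|(a\cdot v)a-(a^*\cdot v)a^*|^2 .$$

For $v=a^*$ this is a positive multiple of $1-(a\cdot a^*)^2$. For nearby $v$, its minimum over a small closed cap around $-a^*$ is therefore interior. On that cap the second term vanishes only at $a=-a^*$, where the first term is positive. ∎

The discrepancy comes from a sign in passing from (A.15) to (A.16) in [5]. With $\gamma=\alpha^*-\alpha$, the two projections there have signed lengths $-\sin\alpha$ and $\sin\gamma$.

### 4.2. *The last two joints*

From now on the terminal link is learned. The next obstruction applies to arms of ordinary length, whatever their proximal geometry.

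**Theorem 1.** *Let $n\ge2$ and $\Theta_{n-1}=\Theta_n=\pi$, and suppose that the end-effector is not on the last axis. Put $s=|a_{n-1}^*\times a_n^*|$.*

*(i) If $s>1/2$, then $L$ has a spurious local minimum of value $w_{n-1}+(1-s^2/4)w_n$.*

*(ii) If $n=2$ and $s\le1/2$, then $L$ has no spurious local minimum.*

### 4.3. *Multi-segment case*

Length alone does not create local minima.

**Theorem 2.** *If all true axes are parallel and all $\Theta_j=\pi$, then $L$ has no spurious local minimum, for any $n$ and any links.*

Let $d\ge2$ be an integer and $0<\rho<1$. We call the true chain *$(d,\rho)$-regular* if all $|l_j^*|\le1$, all $\Theta_j\ge\rho$, and any $d$ consecutive joints satisfy two conditions in the zero position:

- **(R1)** Some adjacent pair among them has $|a_j^*\times a_{j+1}^*|\ge\rho$.
- **(R2)** No point lies within distance $\rho$ of all their $d$ axis lines.

For example, repeating a module with skew adjacent axes gives chains that are regular with $d=2$ and one value of $\rho$ for all lengths. Our main result is the following.

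**Theorem 3.** *For every $\rho\in(0,1)$ there is an integer $K$, and for every $d$ there are then $c,c'>0$, with the following property. Consider a $(d,\rho)$-regular chain with $n>c'$ joints. Suppose that any $d$ consecutive joints include at least one of*

- **(W)** *a joint with $\Theta_j\ge\pi/2+\rho$;*
- **(P)** *$K$ consecutive joints whose axes are within an angle $K^{-2}$ of a common direction, up to sign.*

*Then $L$ has at least $2^{cn}$ local minima with pairwise different values, and each of these values is at least $(1-c'/n)W$.*

*Conversely, for every chain with $n$ joints, the local minima of $L$ take at most $2^{O(n)}$ values, with an absolute implied constant.*

When the joints turn fully, (W) is automatic, so the lower bound applies to every long regular chain. Alternative (P) gives examples with arbitrarily narrow joint ranges. Note that $W$ is the error of the best constant prediction.

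Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

## 5. Discussion

A simple computation shows the mechanism behind Theorem 3. Take the true axes and reverse one fully turning joint, whose true axis is $z$. Just after that joint, $C_j=zz^T$. In a regular chain the following joints preserve the trace of this matrix and average away the rest, so the matrices approach $I/3$. With optimal links, the vectors $u_i$ then approach $u_i^*/3$. The schema thus explains one ninth of the distal variance, using a copy of the limb at one third of its size.

Turning the reversed axis back first *reduces* this fraction. On a long limb, the loss outweighs whatever is gained near the joint. The proof shows that no nearby adjustment of the other axes avoids this loss, and that such defects can be combined along the chain. In a planar chain, the motion has no component along $z$, so the reversed schema has nothing to lose.

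This gives one answer to the question of [5]. For fully turning joints, the succession of the axes can make the difference between no spurious minima and exponentially many. The minima belong to the error function, so they persist under any change of coordinates on the parameter space.

Several questions remain open. We do not estimate the probability of reaching these minima from a random initial schema, nor the time that sampling noise needs to leave them at a fixed step size. We do not settle chains that satisfy neither (W) nor (P). The constants in Theorem 3 are not optimized, so it concerns long chains and does not contradict the simulations of [5].

## 6. Conclusion

With fully turning joints, the absence of spurious minima extends to all planar chains, and to two-joint arms with a twist of at most $30^\circ$. It fails for every long regular chain with sufficiently frequent wide joints. For those chains the number of distinct locally minimal errors is $2^{\Theta(n)}$, and stability of a schema under the averaged dynamics guarantees no more than a fraction $O(1/n)$ of the variance.

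## Appendix A. Proofs of Theorems 1 and 2

For a positively oriented orthonormal frame $(p,q,a)$, let $\omega(a)=(p-iq)/\sqrt2$. Up to phase, this vector depends only on $a$. Rotation by $\theta$ about $a$ multiplies it by $e^{i\theta}$. Writing $H$ for the conjugate transpose, we have

$$|\omega(a)^H\omega(a')|=(1+a\cdot a')/2.\tag{A.1}$$

Suppose $\Theta_j=\pi$, and put $\lambda=a_j^TCa_j^*$ and $\mu=\omega(a_j)^HC\omega(a_j^*)$. Expanding both rotations in their eigenvectors gives

$$T_j(C)=\lambda\,a_ja_j^{*T}+2\operatorname{Re}\big[\mu\,\omega(a_j)\omega(a_j^*)^H\big],\qquad e_j(C)=w_j|\mu|^2.\tag{A.2}$$

**Proof of Theorem 1.** We first optimize the last axis. Note that $w_n>0$. Fix a frame $(p^*,q^*,a_n^*)$. Then $|\omega(a_n)^HC\omega(a_n^*)|$ is the maximum of

$$(p\cdot Cp^*+q\cdot Cq^*)/2$$

over positively oriented frames $(p,q,a_n)$. This expression is linear in the rotation matrix $(p,q,a_n)$, hence a quadratic form in a unit quaternion. All its local maxima are therefore global.

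By the singular value decomposition, the maximum is $(\sigma_1+\sigma_2)/2$, where $\sigma_1,\sigma_2$ are the singular values of $C$ restricted to $(a_n^*)^\perp$. If this restriction has rank two, the optimal $a_n$ is the direction of $Cp^*\times Cq^*=\operatorname{cof}(C)a_n^*$. If it has rank one, the optimal axes are those orthogonal to its image.

Let $z=a_{n-1}^*$. Apply (A.2) at joint $n-1$, and set $t=(1+\lambda)/2\in[0,1]$. Since $C_{n-2}$ is an average of rotations, (A.1) gives $|\mu|\le t$, with equality if $n=2$. The singular values of $C_{n-1}$ on $(a_n^*)^\perp$ are $|\mu|$ and $\sqrt{(1-s^2)|\mu|^2+s^2\lambda^2}$. Hence

$$F\le\sum_{j\le n-2}w_j+\Phi(t),\qquad\Phi(t)=w_{n-1}t^2+w_n\,g(t)^2,\tag{A.3}$$

where

$$g(t)=\tfrac12\Big(t+\sqrt{(1-s^2)t^2+s^2(2t-1)^2}\Big).$$

For $s>0$ we have $g(0)=s/2$ and $g'(0)=\frac12-s$.

(i) If $s>1/2$, then $\Phi$ has a local maximum at $t=0$. Take the first $n-2$ axes correct, $a_{n-1}=-z$, and $a_n$ optimal. Then $t=0$ and equality holds in (A.3). Since $t$ is continuous in $a$, this is a local maximum of $F$. Lemma 1 gives the stated error.

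(ii) The case $s=0$ follows from Theorem 2, proved independently below. For $0<s\le1/2$, the function $g$ is strictly convex and $g'(0)\ge0$. So $\Phi$ is strictly increasing, with $\Phi(1)=W$. At a local maximum of $F$ the axis $a_2$ is optimal, so $F=\Phi(t)$. If $0<t<1$, the optimal $a_2$ depends continuously on $a_1$, and increasing $t$ increases $F$.

If $t=0$, then $a_1=-z$, $C_1=zz^T$ and $a_2\perp z$. Let $Q_t$ be the rotation by $\arccos(2t-1)$ about a unit vector $y\perp z$. For $a_1=Q_tz$ we have

$$C_1=Q_t\big[t(I-zz^T)+(2t-1)zz^T\big].$$

By the cofactor formula, the optimal second axis tends to $-Q_0(I-zz^T)a_2^*/s$ as $t\downarrow0$. A suitable $y$ makes this limit equal to the given $a_2$. Again there are arbitrarily close points with larger $F$. Thus $t=1$ and $L=0$. ∎

**Proof of Theorem 2.** Reversing $a_j$, $a_j^*$ and $\theta_j$ together changes nothing, so we may assume that all $a_j^*=z$. Put $a_0=z$ and $t_i=(1+a_{i-1}\cdot a_i)/2$. By (A.1) and (A.2),

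$$F=\sum_jw_j\prod_{i\le j}t_i^2 .$$

A common rotation of $a_i,\dots,a_n$ changes only $t_i$. An arbitrarily small change of the axes can therefore strictly increase every $t_i<1$ while keeping the others at $1$. If $F<W$, this strictly increases $F$. Lemma 1 completes the proof. ∎

## Appendix B. Proof of Theorem 3

A *stretch* is a set $J$ of consecutive joints. Let $G$ and $G^*$ be the ordered products of its estimated and true rotations. The composition of its maps $T_j$ is

$$T_J(C)=\mathbb E[G^TCG^*].$$

We use the Frobenius inner product and norm, and write $T_J^\dagger$ for the adjoint. Let $\mathcal K$ be the convex hull of $SO(3)$, which contains $0$. Both $T_J$ and $T_J^\dagger$ preserve $\mathcal K$, and neither increases the Frobenius or the operator norm. We write $T_J^*$ for $T_J$ evaluated at the true axes. Constants in $O(\cdot)$ are absolute. Other constants may depend on $d$ and $\rho$, but not on the chain or on $n$.

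### B.1. *Consequences of regularity*

We repeatedly use the following observation.

(∗) If two Hermitian operators have spectra in $(-1,1]$ and no common nonzero fixed vector, their product has norm less than $1$. On a compact family of such pairs, the bound is uniform.

Indeed, a vector whose norm is preserved by the product must be fixed by both factors.

**Lemma 2.** *In a $(d,\rho)$-regular chain:*

*(i) The weights are at most a constant $w_{\max}$, and any $d$ consecutive weights sum to at least a constant $w_{\min}>0$.*

*(ii) For every $\delta>0$, all stretches longer than a bound depending on $\delta,d,\rho$ satisfy $\|T_J^*(C)-\frac13(\operatorname{tr}C)I\|\le\delta\|C\|$ for every $C$.*

*Proof.* By (∗) and (R1), products of consecutive $M_j^*$ decay exponentially with their length. Thus $m_j^*=\sum_{k\ge j}M_j^*\cdots M_{k-1}^*l_k^*$ is bounded, and so is $w_j$.

Let $p_j=l_1^*+\dots+l_{j-1}^*+m_j^*$. The distance from $p_{j+1}$ to the $j$th axis line is $|u_j^*|$, and $p_{j+1}-p_j=(1-\kappa_j)u_j^*$. Hence $p_{i+d}$ is within $\sum_{j=i}^{i+d-1}|u_j^*|$ of each of the axes $i,\dots,i+d-1$. By (R2) this sum is at least $\rho$. Since $0\le\kappa_j\le\sin\rho/\rho$, part (i) follows.

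The operator $T_j^*$ is self-adjoint, with eigenvalues $1$, $\mathbb E\cos\theta_j$ and $\mathbb E\cos2\theta_j$. Its fixed space is spanned by $I$, $a_j^*a_j^{*T}$ and the cross-product matrix of $a_j^*$. For two nonparallel axes, these spaces meet only in the multiples of $I$. Applying (∗) on the traceless matrices and using (R1) proves (ii). ∎

The next lemma says that a long stretch transmits essentially one number, however wrong its estimated axes are.

**Lemma 3.** *For every $\delta\in(0,1)$ there is $N$ with the following property. For every stretch $J$ of at least $N$ joints and every choice of estimated axes, there are $X,Y\in\mathcal K$ such that, for all $C$,*

$$T_J(C)=\tfrac13\langle X,C\rangle Y+O(\delta)\|C\|.\tag{B.1}$$

*Proof.* Choose $r$ with $(1-\delta^2)^r\le\delta$. Cut $J$ into $r$ stretches, each long enough for Lemma 2(ii). If all their maps have norm at most $1-\delta^2$, take $X=Y=0$.

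Otherwise, some piece $J'$ has $\langle T_{J'}A,B\rangle>1-\delta^2$ for matrices $A,B$ of norm one. With $G,G^*$ now the products over $J'$, this means

$$\mathbb E\|G^TAG^*-B\|^2<2\delta^2.$$

It follows that

$$B^TB=\mathbb E[G^{*T}A^TAG^*]+O(\delta)=I/3+O(\delta).$$

By polar decomposition, $\sqrt3B=Q'+O(\delta)$ with $Q'$ orthogonal. Negating both $A$ and $B$ if necessary, we take $Q'\in SO(3)$. Then $\mathbb E\|\sqrt3A-GQ'G^{*T}\|=O(\delta)$. In particular, $\sqrt3A$ is within $O(\delta)$ of some rotation $Q$, and so

$$\mathbb E\|G-QG^*Q'^T\|=O(\delta).$$

Using Lemma 2(ii) again,

$$T_{J'}(C)=Q'\,T_{J'}^*(Q^TC)+O(\delta)\|C\|=\tfrac13\langle Q,C\rangle Q'+O(\delta)\|C\|.$$

Let $J_-$ and $J_+$ be the parts of $J$ before and after $J'$. Then $X=T_{J_-}^\dagger(Q)$ and $Y=T_{J_+}(Q')$ satisfy (B.1). ∎

### B.2. *A reversed joint*

Put $\Lambda=2+1/\sin\rho$ and $h=1/(8\Lambda)$, so that $h<1/24$.

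**Lemma 4.** *Let $\Theta_j\ge\pi/2+\rho$ and $k=-\mathbb E\cos2\theta_j\in[0,1/\pi]$. For $X,Y\in\mathcal K$, put*

$$\xi=1+a_j^TXa_j^*,\qquad\xi'=1+a_j^TYa_j^* .$$

*If $\xi,\xi'\le2h$, then*

$$|\langle T_jX,Y\rangle|\le1+2k-\tfrac12(\xi+\xi').\tag{B.2}$$

*Proof.* By equivariance we may assume $a_j=-a_j^*$. Then $R_j^T=R_j^*=:R$.

First let $X,Y$ be arbitrary rotations, with no restriction on $\xi,\xi'$. Identify $a_j^*$ with the quaternion $i$, so that $R$ corresponds to $e^{i\theta/2}$. Write unit quaternions for $X,Y$ as $x_0+x_1\mathbf j$ and $y_0+y_1\mathbf j$, with complex coefficients. Then $|x_1|^2=\xi/2$ and $|y_1|^2=\xi'/2$, and $RXR$ corresponds to $x_0e^{i\theta}+x_1\mathbf j$.

Two rotations with unit quaternions $x,y$ have Frobenius inner product $4(x\cdot y)^2-1$. Therefore

$$\langle T_jX,Y\rangle+1=4\,\mathbb E\big(P\cos(\theta+\psi)+V\big)^2\tag{B.3}$$

for some phase $\psi$, where $P^2=(1-\xi/2)(1-\xi'/2)$ and $V^2\le\xi\xi'/4$.

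Put $t=P\cos\psi$. Since $k=\kappa_j|\cos\Theta_j|\ge\kappa_j\sin\rho$, the expectation in (B.3) equals

$$\tfrac{1+k}2P^2-kt^2+2\kappa_jVt+V^2\ \le\ \tfrac{1+k}2P^2+\big(1+\tfrac1{\sin\rho}\big)V^2 .$$

Also $(x+y)^2\ge x^2/2-y^2$ for real $x,y$, and $\mathbb E\cos^2(\theta+\psi)\ge(1-k)/2\ge1/3$. So the expectation is at least $P^2/6-V^2$. Together these bounds give

$$\tfrac23\big(1-\tfrac\xi2\big)\big(1-\tfrac{\xi'}2\big)-\xi\xi'-1\ \le\ \langle T_jX,Y\rangle\ \le\ 1+2k-\xi-\xi'+\Lambda\xi\xi'.$$

All three expressions are affine in $X$ and in $Y$ separately. The inequalities therefore extend to $\mathcal K\times\mathcal K$.

When $0\le\xi,\xi'\le2h$, the left side is at least $-1/2$. The right side is at most the bound in (B.2), and that bound exceeds $1/2$. ∎

### B.3. *Traps*

For a choice of axes on a stretch $J$, define

$$\varphi_J=\tfrac13\max_{Q,Q'\in SO(3)}|\langle T_JQ,Q'\rangle|\in[0,1].$$

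This is unchanged by a common rotation of the estimated axes, and it equals $1$ at the true axes.

Call $J$ a *trap with margin $\eta$* if there are a closed set $\Omega\subset(S^2)^J$, invariant under common rotations, and a point of $\Omega$ at which $\varphi_J$ has a value $\varphi^\circ\ge\eta$, such that

$$\varphi_J\le0.56\ \text{ on }\Omega,\qquad\varphi_J\le\varphi^\circ-\eta\ \text{ on }\partial\Omega.\tag{B.4}$$

**Lemma 5.** *There are $K$ and $\eta>0$ depending on $\rho$, and $N_0$ depending on $d,\rho$, such that both of the following are traps with margin $\eta$:*

*(i) a joint satisfying (W), together with $N_0$ joints on each side;*

*(ii) a run of $K$ joints satisfying (P).*

*Proof.* (i) Write $J=J_-\cup\{j\}\cup J_+$. Choose $N_0$ by Lemma 3, for a $\delta$ sufficiently small compared with $h$. Define

$$\alpha=1+\min_{Q\in SO(3)}a_j^T\,T_{J_-}(Q)\,a_j^*,\qquad\beta=1+\min_{Q\in SO(3)}a_j^T\,T_{J_+}^\dagger(Q)\,a_j^*.$$

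These functions are continuous and invariant under common rotations. Let

$$\Omega=\{\alpha\le h,\ \beta\le h\},\qquad\varphi_0=(1+2k)/3\in[1/3,\,0.55].$$

Let $Z$ be the half-turn about $a_j^*$. Take $a_i=a_i^*$ on $J_-$, $a_j=-a_j^*$, and $a_i=Za_i^*$ on $J_+$. Then $T_{J_-}(I)=I$ and $T_{J_+}^\dagger(Z)=Z$, so $\alpha=\beta=0$. At this point

$$\varphi^\circ\ge\tfrac13\langle\mathbb E[(R_j^*)^2],Z\rangle=\varphi_0 .$$

Now take any point of $\Omega$. Lemma 3 gives $X,Y\in\mathcal K$ such that, for all rotations $Q$,

$$T_{J_-}(Q)=\chi(Q)X+O(\delta),\qquad T_{J_+}^\dagger(Q)=\chi'(Q)Y+O(\delta).$$

The functions $\chi,\chi'$ take values in $[-1/3,1]$, because the trace of a rotation lies in $[-1,3]$. Let $p,p'$ be their maxima, and define $\xi,\xi'\in[0,2]$ as in Lemma 4. We have

$$1-\alpha=\max_Q\,\chi(Q)(1-\xi)+O(\delta).$$

If $\xi\ge1$, the right side is at most $1/3+O(\delta)$, which contradicts $\alpha\le h$. Hence $1-\alpha=p(1-\xi)+O(\delta)$. For small $\delta$ this gives $\xi\le2h$ and $p\ge1-2h$, and in particular $p=\max|\chi|$. The same holds for $\xi'$ and $p'$. By Lemma 4,

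$$\begin{aligned}\varphi_J&=\tfrac13pp'\,|\langle T_jX,Y\rangle|+O(\delta)\ \le\ p\,(\varphi_0-\xi/6)+O(\delta)\\&\le\varphi_0-\tfrac16\big(1-p(1-\xi)\big)+O(\delta)\ =\ \varphi_0-\alpha/6+O(\delta).\end{aligned}$$

The same bound holds with $\beta$ in place of $\alpha$. Both are nonnegative, and on $\partial\Omega$ one of them equals $h$. Thus (B.4) holds with margin $h/12$.

(ii) Number the joints of the run $1,\dots,K$. After sign changes as in the proof of Theorem 2, all its true axes are within $K^{-2}$ of a unit vector $z$. Replacing them by $z$ changes $T_J$ by $O(1/K)$. After this replacement, with $\omega=\omega(z)$,

$$\langle T_JQ,Q'\rangle=(Q'z)^TM_K\cdots M_1Qz+2\operatorname{Re}\,(Q'\omega)^HA_K\cdots A_1Q\omega ,$$

where $A_j=\mathbb E[e^{i\theta_j}R_j^T]$. This matrix is Hermitian, with eigenvalues $1$, $\mathbb E\cos\theta_j$ and $\mathbb E\cos2\theta_j$. Its fixed line is spanned by $\omega(a_j)$.

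Let $\Omega$ be the set where $a_j\cdot a_{j+1}\le0$ for all $j<K$. By (∗) and (A.1), there is $\gamma=\gamma(\rho)\in(0,1)$ such that

- $\|A_{j+1}A_j\|_{\rm op}\le1-\gamma$ on $\Omega$;
- $\|M_{j+1}M_j\|_{\rm op}\le1-\gamma$ whenever $a_j\perp a_{j+1}$.

For large $K$, the original run therefore satisfies, on $\Omega$,

$$\big|\,3\varphi_J-\|M_K\cdots M_1\|_{\rm op}\big|\le2(1-\gamma)^{\lfloor K/2\rfloor}+O(1/K)\le\gamma/4 .$$

The norm of this product is always at most $1$. It equals $1$ at $a_j=(-1)^jz$ and is at most $1-\gamma$ on $\partial\Omega$. So (B.4) holds with margin $\gamma/6$.

Take $\eta=\min(h/12,\gamma/6)$. ∎

### B.4. *Combining the traps*

**Step 1: cutting the chain.** Fix a new $\delta\le0.1$, sufficiently small compared with $\eta^2$. Let $N$ be large enough for Lemmas 2(ii) and 3 with this $\delta$. By Lemma 5 and the hypothesis of the theorem, there is $N_1$ such that every stretch of $N_1$ joints contains a trap with at least $N$ further joints on each side. Call such a stretch a *block*, and fix one such trap in it.

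Choose $D$ with $(N_1+1)w_{\max}\le\delta D$. Starting at the distal end, alternately cut off a *gap*, meaning a shortest stretch of total weight at least $D$, and a block. Keep the largest possible even number $2r$ of these pairs. By Lemma 2(i), each pair has bounded length. Hence $r\ge cn$ for large $n$, and the remaining initial stretch has bounded length.

Number the pairs from the base, so that gap $b$ follows block $b$. A block has weight at most $\delta D$. A gap and the next block together have weight at most $1.1D$.

Let $S\subset\{1,\dots,2r\}$ contain all the even numbers. There are $2^r$ such sets. Call a choice of axes *$S$-admissible* if, for every $b\in S$, its restriction to the trap of block $b$ lies in that trap's set $\Omega$. The admissible set is compact. We will show that a maximizer of $F$ on it is an unconstrained local maximum, and that different sets $S$ give different maxima.

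**Step 2: the value of a block.** Feed a matrix $C$ into block $b$, and consider the sum of the terms $e_j$ from there to the end of the chain. Let $H_b(C)$ be its maximum over admissible axes. Define $U_b(C)$ in the same way, starting at gap $b$, and put $U_b=U_b(I)$. Using the true axes on the gap shows that $U_b\ge D$.

Both $\sqrt{H_b(\cdot)}$ and $\sqrt{U_b(\cdot)}$ are seminorms, being maxima of seminorms. By equivariance, they are invariant under left multiplication by $O(3)=\pm SO(3)$. The unit ball of the operator norm is the convex hull of $O(3)$, so

$$H_b(C)\le\|C\|_{\rm op}^2H_b(I),\qquad U_b(C)\le\|C\|_{\rm op}^2U_b.\tag{B.5}$$

Let $\nu(C)=\frac13\max_{Q\in SO(3)}|\langle Q,C\rangle|$. This is the mean of the singular values of $C$, so $\|C\|_{\rm op}\le\|C\|\le3\nu(C)$.

Suppose that the axes on the trap $J$ of block $b$ have $\varphi_J=\varphi$. Apply (B.1) to the two parts of the block on either side of $J$. For $X,Y\in\mathcal K$ we have $|\langle X,C\rangle|\le3\nu(C)$ and $|\langle X,T_JY\rangle|\le3\varphi$. So the output of the block has operator norm at most $(\varphi+O(\delta))\nu(C)$. The block's own terms sum to at most $9\delta D\,\nu(C)^2$. By (B.5), for every admissible choice of the other axes, the sum from block $b$ onward is at most

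$$(\varphi^2+O(\delta))\,U_b\,\nu(C)^2.\tag{B.6}$$

This bound can nearly be attained. Choose a rotation $Q$ with $|\langle Q,C\rangle|=3\nu(C)$. Rotate the trap's axes together so that the maximum defining $\varphi_J$ is attained at $(Q,Q')$ for some $Q'$. This preserves membership in $\Omega$. Within the block, use the axes $Qa_i^*$ before the trap and $Q'a_i^*$ after it. By Lemma 2(ii), the output is

$$\pm\varphi\,\nu(C)Q'+O(\delta)\nu(C).$$

By (B.5) and the triangle inequality for $\sqrt{U_b(\cdot)}$, an optimal continuation then gives a sum of at least

$$(\varphi^2-O(\delta))\,U_b\,\nu(C)^2.\tag{B.7}$$

We take $\delta$ so small that $9\delta<\eta^2/2$, and that the terms $O(\delta)$ in (B.6) and (B.7) are at most $\min(\eta^2/4,\,0.01)$. In (B.7) we may use $\varphi=\varphi^\circ$ for every block, and $\varphi=1$ if $b\notin S$. Together with (B.4), this yields

$$H_b(C)\ge\tfrac12\eta^2D\,\nu(C)^2\quad\text{for every }b,\tag{B.8}$$

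$$H_b(C)\le\tfrac13U_b\,\nu(C)^2\quad(b\in S),\qquad H_b(C)\ge0.9\,U_b\,\nu(C)^2\quad(b\notin S).\tag{B.9}$$

**Step 3: a constrained maximizer is a local maximum.** Let $a^S$ maximize $F$ over the admissible set. The constraints on different blocks are independent. So if $C$ is the input to block $b$ at $a^S$, the sum from that block onward equals $H_b(C)$.

We claim that every block has nonzero input. Suppose not, and let $j$ be the first index with $C_j=0$.

If $j$ lies in a block, that block has an input $C\ne0$. The sum from that block onward is then at most $9\delta D\,\nu(C)^2$, contradicting (B.8).

Otherwise $j$ lies in a gap or in the initial stretch, and a block follows. The sum from $j$ onward is at most $9\delta D\,\nu(C_{j-1})^2$. Choose $Q$ with $|\langle Q,C_{j-1}\rangle|=3\nu(C_{j-1})$, and use the axes $Qa_i^*$ from $j$ up to that block. These joints preserve $\langle Q,\cdot\rangle$, so the block receives an input $C$ with $\nu(C)\ge\nu(C_{j-1})>0$. By (B.8), an admissible continuation then gives a larger sum. This proves the claim.

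Now suppose that the trap axes of some block $b\in S$ lie on $\partial\Omega$. Since $\varphi^\circ\ge\eta$,

$$(\varphi^\circ-\eta)^2+\eta^2/4<(\varphi^\circ)^2-\eta^2/4 .$$

The input of the block is nonzero, so (B.4), (B.6) and (B.7) contradict maximality. Thus $a^S$ is interior to the admissible set, and is a local maximum of $F$. By Lemma 1, $W-F(a^S)$ is the value of a local minimum of $L$.

**Step 4: the errors are large.** Let $b$ be odd, so that $b+1\in S$. Set $U_{2r+1}=0$. By (B.5), (B.9) and the bounds on the weights,

$$U_b\le1.1D+\tfrac13U_{b+1},\qquad U_{b+1}\le1.1D+U_{b+2}.$$

Backward induction gives

$$U_b\le2.2D\quad\text{for all odd }b\text{ and all }S.\tag{B.10}$$

The weight preceding the first gap is bounded, so $F(a^S)$ is bounded by a constant. On the other hand, $W\ge\lfloor n/d\rfloor w_{\min}$. Hence $W-F(a^S)\ge(1-c'/n)W$ for a suitable $c'$.

**Step 5: the errors are distinct.** Let $b$ be the first index at which $S$ and $S'$ differ, say $b\in S'\setminus S$. Then $b$ is odd. Let $C\ne0$ be the input to block $b$ at $a^{S'}$. By (B.9) and (B.10), the sum from that block onward is at most $0.74D\,\nu(C)^2$.

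The axes of $a^{S'}$ before block $b$ also satisfy the constraints of $S$. By (B.9), they have an $S$-admissible continuation with a sum of at least $0.9D\,\nu(C)^2$. Therefore $F(a^S)>F(a^{S'})$. The $2^r$ errors are pairwise different, which proves the lower bound.

### B.5. *The upper bound*

By the Rodrigues formula, recursion (2) computes the polynomial $F$ with $O(n)$ additions and multiplications, using real constants. Its gradient can then also be computed with $O(n)$ operations [3].

Introduce one variable for each operation, and impose $|a_j|^2=1$ and $a_j\times\nabla_{a_j}F=0$ for all $j$. This identifies the critical set of $F$ on $(S^2)^n$ with a real algebraic set defined by equations of degree at most two in $q=O(n)$ variables. By Milnor's theorem [10], such a set has at most $2\cdot3^{q-1}$ connected components.

Any two points of a component are joined within it by a piecewise smooth path, along which $F$ has derivative zero. So $F$ is constant on each component, and it has at most $2^{O(n)}$ critical values. Lemma 1 completes the proof. ∎
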